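# The Boundary of Efficient Estimation in the Tails of Nonnegatively Correlated Gaussian Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of estimating a small probability $\alpha=\mathbb P(X\in\mathcal S)$, where $X$ is a $d$-dimensional NORTA (Gaussian copula) vector with nonnegative correlations and $\mathcal S$ is defined by $k$ separable, concave, increasing constraints. The image of $\mathcal S$ in Gaussian space is usually not convex. We prove three results. First, if the marginals have increasing failure rate (IFR) and we are given $\ell$ with $\alpha\ge e^{-\ell}$, then relative error $\varepsilon$ costs $(d+k+\ell+1/\varepsilon)^{O(k)}$ real operations. No smoothness is assumed, and no dominating point or curvature is used. Second, the IFR condition is exact. For any distribution $F$, the one-constraint problem with floors and caps, over the proportional-hazards family of $F$, is polynomial if $F$ is IFR and NP-hard otherwise. Third, under an additional slope condition and for fixed $k$, the number of NORTA evaluations is polynomial in $\log d$, $\ell$ and $1/\varepsilon$. The condition holds for linear constraints with normal marginals, or with Weibull or gamma marginals of fixed shape at least one. The proofs rest on a dimension-free spectral gap, on differential forms of every positive degree, for tilted measures that need not be log-concave. A topological degree argument turns this gap into a reverse Chernoff bound.

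## 1 INTRODUCTION

Let $Z$ be a centered Gaussian vector with correlation matrix $\Sigma$, and let $X_i=F_i^{-1}(\Phi(Z_i))$, $i=1,\dots,d$. Our subject is the estimation of
$$\alpha=\mathbb P(X\in\mathcal S)$$
when $\alpha$ is small and $d$ is large.

Nagaraj, Xu, Pasupathy and Ghosh (2016) posed this problem in fixed dimension and identified its central difficulty. The NORTA map destroys convexity, so dominating points can be numerous and hard to find. Their analysis also singles out exponential marginal tails as a dividing line for cost functions. We ask when the difficulty is real: for which marginals can $\alpha$ be estimated at a cost polynomial in both $d$ and $\log(1/\alpha)$?

### 1.1 Two Natural Approaches

The first approach is importance sampling near dominating points. For a polyhedral cone, the partial-information estimators of Nagaraj et al. have relative error of order $(z^*)^{(d-1)/2}$, where $z^*$ is the rarity parameter. Li et al. (2026) obtain bounded relative error in fixed dimension by using the curvature of the boundary. Wang et al. (2026) give dimension-explicit bounds when the boundary is smooth and has a unique nondegenerate dominating point. Deo and Murthy (2021) prove logarithmic efficiency for a wide range of non-Gaussian inputs, again in fixed dimension.

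The second approach is sampling from convex bodies, which is polynomial in $d$ (Dyer et al. 1991, Cousins and Vempala 2018). It needs log-concavity, and this fails in the simplest examples. With exponential marginals, the event $\sum_iX_i\ge\gamma$ is the *complement* of a convex set in Gaussian space. Approximation schemes for sums with general marginals, such as that of Li and Shi (2014), assume independence.

### 1.2 Summary and Key Insight

Our positive results assume nonnegative correlations, IFR marginals, and $k$ constraints $\sum_i\psi_{li}(x_i)\ge\gamma_l$ with concave nondecreasing $\psi_{li}$. A number $\ell$ with $\alpha\ge e^{-\ell}$ is part of the input.

| Setting | Result |
|---|---|
| Arbitrary IFR marginals | $(d+k+\ell+1/\varepsilon)^{O(k)}$ operations (Theorem 4) |
| In addition, slopes vary by a factor $b$ (Assumption 3) | $(\log d+b+k+\ell+1/\varepsilon)^{O(k)}$ evaluations (Theorem 5) |
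| Proportional-hazards family of any non-IFR law, with floors and caps, $k=1$ | NP-hard (Theorem 6) |
| Exponential marginals, with negative correlations or unbounded $k$ | NP-hard (Theorem 7) |

The key observation concerns exponential tilts of the Gaussian measure by the constraint functions. Their log-densities can have positive curvature. However, when correlations are nonnegative, the tilt pushes every coordinate upward. One integration by parts trades the curvature for this push, and the Perron–Frobenius theorem bounds what remains by exactly one. The IFR property, through a classical inequality for the Mills ratio, leaves a positive margin.

The same calculation works on differential forms of every degree. This matters when $k\ge2$, because a well-connected distribution could wind around the corner of $\mathcal S$ without entering it. The higher-degree estimates rule this out.

Our guarantees concern relative error with high probability, and the estimator is not unbiased. The polynomial exponents are large, and we make no claim about practical performance.

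### 1.3 Paper Organization

Section 2 fixes notation. Section 3 builds and analyzes the estimator in Gaussian space. Section 4 transfers it to NORTA vectors. Section 5 states the hardness results, whose proofs are in the Appendix.

## 2 EFFICIENCY IN HIGH DIMENSION: NOTATION AND DEFINITIONS

Write $Z_i=a_i\cdot\xi$, where $\xi$ is standard Gaussian in $\mathbb R^d$ with density $\phi_d$, and the $a_i$ are given unit vectors. The matrix $\Sigma_{ij}=a_i\cdot a_j$ may be singular. Put
$$\bar\Phi=1-\Phi,\qquad H=-\log\bar\Phi,\qquad \lambda=H',\qquad r(z)=\lambda(z)-z .$$
Each $H(Z_i)$ is a standard exponential variable. Almost surely $X_i=g_i(H(Z_i))$, where $g_i(y)=\sup\{x:1-F_i(x)\ge e^{-y}\}$.

**Definition 1.** $F_i$ is *IFR* if $\log(1-F_i):\mathbb R\to[-\infty,0]$ is concave. Equivalently, $g_i$ is concave on $(0,\infty)$.

Every distribution with a log-concave density is IFR.

**Definition 2.** Let $\varepsilon\in(0,1)$. An *$\varepsilon$-estimator* satisfies $\mathbb P(|\hat\alpha-\alpha|\le\varepsilon\alpha)\ge9/10$. An *$\varepsilon$-sampler* returns a vector whose law is within total variation distance $\varepsilon$ of the conditional law given the event.

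Costs are expected costs in exact real arithmetic. We charge one unit for an arithmetic operation, a standard random variate, or a call to $\exp$, $\log$, $\Phi$, a marginal quantile function or a function $\psi_{li}$. An *evaluation* forms $Z$ from a vector $\xi$ and computes all constraint functions, which takes $O(d^2+kd)$ operations in Theorem 5.

**Assumption 1.**

(a) $\Sigma_{ij}\ge0$ for all $i,j$.

(b) Every $F_i$ is IFR.

(c) $\mathcal S=\{x:\sum_i\psi_{li}(x_i)\ge\gamma_l,\ l=1,\dots,k\}$, where each $\psi_{li}:\mathbb R\to[-\infty,\infty)$ is concave and nondecreasing.

Part (c) includes linear constraints with nonnegative coefficients and caps $\min(x_i,v_i)$. Since the value $-\infty$ is allowed, floors $x_i\ge u_i$ on all coordinates can be added without increasing $k$.

We use the theorem of Pitt (1982) repeatedly. It states that under Assumption 1(a),
$$\mathbb E[f(Z)g(Z)]\ge\mathbb Ef(Z)\,\mathbb Eg(Z)\tag{1}$$
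for nonnegative, coordinatewise nondecreasing $f$ and $g$. In particular, any feasible point $z$ in Gaussian space gives $\alpha\ge e^{-\ell}$ with $\ell=\sum_iH(z_i)$.

## 3 THE TILTED GAUSSIAN CONTEXT

### 3.1 Problem Reformulation

For $R\ge0$, let $\mathcal V_R$ be the set of Lipschitz nondecreasing functions $V:\mathbb R\to\mathbb R$ that are constant on $[R,\infty)$ and for which $V'/\lambda$ is nonincreasing. The last condition says that $V(z)$ is a concave function of $H(z)$. The set $\mathcal V_R$ is a convex cone.

**Assumption 2.** Assumption 1(a) holds, $R,K\ge1$, and $Y_l(\xi)=\sum_iV_{li}(a_i\cdot\xi)$ with $V_{li}\in\mathcal V_R$, for $l=1,\dots,k$. Moreover:

(a) each $Y_l$ is $K$-Lipschitz;

(b) $\mathbb P(Y_l\ge1)\ge e^{-K}$ for each $l$.

In this section the target is $\alpha_0=\mathbb P(Y_l\ge0\text{ for all }l)$. For $\theta\in[0,\infty)^k$ define
$$M(\theta)=\mathbb Ee^{\theta\cdot Y},\qquad \mu_\theta=\frac{e^{\theta\cdot Y}\phi_d}{M(\theta)},\qquad \kappa(\theta)=\mathbb E_\theta\big[e^{-\theta\cdot Y}\mathbb I\{Y\ge0\}\big],$$
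where $\mathbb E_\theta$ is expectation under $\mu_\theta$. Then
$$\alpha_0=M(\theta)\kappa(\theta)\quad\text{for every }\theta.\tag{2}$$
We show that every $\mu_\theta$ can be sampled, and that $\kappa(\theta)$ is not small for some $\theta$.

### 3.2 A Dimension-Free Spectral Gap

The following lemma supplies the margin mentioned in Section 1.2.

**Lemma 1.** The function $r$ is positive and decreasing, and $\lambda'=\lambda r$. Put $q=r^2/(1+r^2)$, $w=r/(1+r^2)$ and $\eta=\frac45(R+2)^{-4}$. Then $q(1-q)=w^2$, and
$$(1-q)r+qz-q'\le(2-\eta)w\qquad\text{for }z\le R.$$

*Proof.* Differentiation gives $\lambda'=\lambda r$. Let $W$ have the law of $N-z$ given $N>z$, where $N$ is standard normal. Then $\mathbb EW=r$ and $s:=\mathbb EW^2=1-zr$. Hence $r'=r^2-s<0$.

Since $r$ decreases,
$$s=2\int_0^\infty\mathbb P(W>t)\,r(z+t)\,dt\le2r^2,$$
which is the inequality of Sampford (1953). At $z=R$ it reads $1\le r(R+2r)$, so $r(R)\ge1/(R+2)$.

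Now $(1-q)r=w$, $qz=w(1-s)$ and $q'=2w(r^2-s)/(1+r^2)$. Therefore
$$(1-q)r+qz-q'=w\Big(2-\frac{sr^2+2r^2-s}{1+r^2}\Big).$$
Because $r^2\le s\le2r^2$, the fraction is at least $r^4/(1+r^2)$. This is at least $\eta$ for $z\le R$. ∎

Below, $\mathrm d$ is the exterior derivative in the sense of distributions, and
$$C=2(R+2)^4.$$

**Theorem 1.** Let Assumption 1(a) hold, let $V_1,\dots,V_d\in\mathcal V_R$, and let $u$ be Lipschitz with constant at most $\frac14(R+2)^{-2}$. Let $\nu$ have density proportional to
$$\exp\Big(u(\xi)+\sum_iV_i(a_i\cdot\xi)\Big)\phi_d(\xi).$$
For every $p\ge1$, every closed $p$-form $\omega_0\in L^2(\nu)$ can be written as $\omega_0=\mathrm d\beta$ with $\|\beta\|_\nu^2\le C\|\omega_0\|_\nu^2$. In particular, if $\nu$ is a probability measure, then $\operatorname{Var}_\nu f\le C\,\mathbb E_\nu|\nabla f|^2$ for Lipschitz $f$.

The framework of the proof is the $L^2$ method of Hörmander (1990) for the Laplacian of Witten (1982), which Helffer and Sjöstrand (1994) applied to convex potentials. Steps 2 and 3 replace convexity.

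*Proof.* **Step 1: smoothing.** Mollify $u$. Replace $V_i$ by an average of its shifts $V_i(\cdot+t)$ against a smooth density on a short interval $[0,t_0]$. The average stays in $\mathcal V_R$, because $\lambda(z+t)/\lambda(z)=\exp\int_z^{z+t}r$ decreases in $z$.

These approximations converge uniformly, so they change the norms by factors tending to one. It therefore suffices to treat smooth functions and obtain a constant strictly below $C$. For smooth $V_i$ we have $V_i''\le rV_i'$.

Assume $u=0$ until Step 5, and let $\mathbb E$ denote integration against $\nu\propto e^{-U}$, where $U=|\xi|^2/2-\sum_iV_i(Z_i)$. Write $\partial_i=a_i\cdot\nabla$. Then
$$\partial_iU=Z_i-B_i,\qquad B_i:=\sum_j\Sigma_{ij}V_j'(Z_j)\ge V_i'(Z_i)\ge0 .$$

**Step 2: a pointwise matrix bound.** Put $e_i=V_i'/B_i$ where $V_i'>0$, and $e_i=0$ elsewhere. On the indices with $e_i>0$, the symmetric matrix $(\sqrt{e_i}\,\Sigma_{ij}\sqrt{e_j})$ has nonnegative entries and fixes the positive vector $(\sqrt{e_i}B_i)$. Its norm is therefore one. It is the Gram matrix of the vectors $\sqrt{e_i}\,a_i$, so at every point
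$$\sum_ie_i\,a_ia_i^T\preceq I.\tag{3}$$

**Step 3: one coordinate.** Let $f$ be smooth with compact support. Evaluate $q,w,r$ and $V_i$ at $Z_i$. Integration by parts in the direction $a_i$ gives
$$\mathbb E[(qV_i')'f^2]=\mathbb E[qV_i'(Z_i-B_i)f^2]-2\mathbb E[qV_i'f\,\partial_if].$$
Also,
$$V_i''=(qV_i')'+(1-q)V_i''-q'V_i',\qquad -2qV_i'f\,\partial_if\le q^2V_i'B_if^2+e_i(\partial_if)^2 .$$
Combining these with $V_i''\le rV_i'$,
$$\mathbb E[V_i''f^2]\le\mathbb E\Big[V_i'\big\{(1-q)r+qZ_i-q'-w^2B_i\big\}f^2\Big]+\mathbb E[e_i(\partial_if)^2].$$
Where $V_i'>0$ we have $Z_i\le R$. Lemma 1 then bounds the braces by
$$\frac{(2-\eta)wB_i-(wB_i)^2}{B_i}\le\frac{(1-\eta/2)^2}{B_i}.$$
Hence
$$\mathbb E[V_i''f^2]\le(1-\eta/2)^2\,\mathbb E[e_if^2]+\mathbb E[e_i(\partial_if)^2].\tag{4}$$

**Step 4: forms.** Let $\omega$ be a smooth compactly supported $p$-form. Write $\mathrm d^*$ for the adjoint of $\mathrm d$ in $L^2(\nu)$, and $\iota_i$ for contraction with $a_i$. Since $\nabla^2U=I-\sum_iV_i''a_ia_i^T$, the Bochner–Weitzenböck identity reads
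$$\|\mathrm d\omega\|^2+\|\mathrm d^*\omega\|^2=\mathbb E|\nabla\omega|^2+p\,\mathbb E|\omega|^2-\sum_i\mathbb E\big[V_i''|\iota_i\omega|^2\big].$$
Apply (4) to each component of $\iota_i\omega$. By (3),
$$\sum_ie_i|\iota_i\omega|^2\le p|\omega|^2,\qquad \sum_ie_i|\partial_i\iota_i\omega|^2\le\sum_ie_i|\partial_i\omega|^2\le|\nabla\omega|^2 .$$
The gradient terms cancel. Since $\eta\le1/20$, we obtain
$$\|\mathrm d\omega\|^2+\|\mathrm d^*\omega\|^2\ge p\,\eta(1-\eta/4)\|\omega\|^2\ge0.79\,(R+2)^{-4}\|\omega\|^2 .$$

**Step 5: perturbation and duality.** Now allow $u\ne0$. The map $\omega\mapsto e^{-u/2}\omega$ is an isometry from the unperturbed space to the perturbed one. Under it, $\mathrm d$ and $\mathrm d^*$ acquire the extra terms $-\frac12\mathrm du\wedge\omega$ and $-\frac12\iota_{\nabla u}\omega$. The squared pointwise norms of these terms add up to $\frac14|\nabla u|^2|\omega|^2$. As $(\sqrt{0.79}-\frac18)^2>0.58$, the triangle inequality gives
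$$\|\omega\|_\nu^2\le C'\big(\|\mathrm d\omega\|_\nu^2+\|\mathrm d^*\omega\|_\nu^2\big),\qquad C'=(R+2)^4/0.58<C.$$
Cutoff and mollification extend this inequality to $\operatorname{Dom}\mathrm d\cap\operatorname{Dom}\mathrm d^*$.

Given $\omega\in\operatorname{Dom}\mathrm d^*$, let $\omega_1$ be its orthogonal projection onto the closed forms. The difference $\omega-\omega_1$ is orthogonal to the range of $\mathrm d$, so $\mathrm d^*\omega_1=\mathrm d^*\omega$. Thus
$$|\langle\omega_0,\omega\rangle|=|\langle\omega_0,\omega_1\rangle|\le\sqrt{C'}\,\|\omega_0\|\,\|\mathrm d^*\omega\|.$$
The Hahn–Banach and Riesz theorems give $\beta$ with $\mathrm d\beta=\omega_0$ and $\|\beta\|^2\le C'\|\omega_0\|^2$. For $\omega_0=\mathrm df$, the function $f-\beta$ is constant, which gives the variance bound. ∎

### 3.3 A Reverse Chernoff Bound

Let $\Delta=1/\lceil4kK(R+2)^2\rceil$. For a positive integer $\Theta$ put
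$$J=\Theta/\Delta,\qquad \Pi=2\big[(J+2)(1+2k\sqrt C)\,\Theta K\big]^k .$$
Fix the least $\Theta$ with $e^{\Theta-1-K}>\Pi^2$, and define
$$\mathcal G=\{0,\Delta,\dots,\Theta\}^k,\qquad \kappa_0=e^{-k}\Pi^{-2}.$$
With $n=k+K+R$, we have $\Theta=O(K+k\log n)$. Hence $|\mathcal G|$ and $1/\kappa_0$ are $n^{O(k)}$.

**Theorem 2.** Under Assumption 2, $\max_{\theta\in\mathcal G}\kappa(\theta)\ge\kappa_0$. Consequently,
$$\alpha_0\le\inf_\theta M(\theta)\le n^{O(k)}\alpha_0 .$$

The proof is a quantitative form of the Poincaré–Miranda theorem. It uses the zigzag argument of the Čech–de Rham complex (Bott and Tu 1982).

*Proof.* By Theorem 1, for all $\theta\ge0$ and $v\in\mathbb R^k$,
$$v^T\nabla^2\log M(\theta)\,v=\operatorname{Var}_\theta(v\cdot Y)\le CK^2|v|_1^2.\tag{5}$$

**Step 1: cells and measures.** Divide $[-1,J+1]^k$ into unit cubes. A *cell* $\sigma$ is a product of $k$ factors. Each factor is an integer in $\{0,\dots,J\}$ or an interval $[j,j+1]$ with $-1\le j\le J$.

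An integer point $t$ carries the tilt with coordinates $\Delta\min(\max(t_l,0),J)$. Let $\theta(\sigma)$ be the tilt at the lowest vertex of $\sigma$. Let $\nu_\sigma$ be the pointwise minimum of the densities $\mu_\theta$ over the vertices of $\sigma$. These measures have three properties.

(i) If $\sigma\subset\tau$, then $\nu_\tau\le\nu_\sigma$.

(ii) Theorem 1 applies to $\nu_\sigma$, because $\log(\nu_\sigma/\mu_{\theta(\sigma)})$ is $k\Delta K$-Lipschitz.

(iii) $\nu_\sigma$ has mass at least $1/2$. To see this, put $c=\sqrt C\,k\Delta K\le\sqrt2/4$ and $\theta=\theta(\sigma)$. Taylor's formula and (5) give
$$\log(\nu_\sigma/\mu_\theta)\ge-\Delta\sum_l|Y_l-\mathbb E_\theta Y_l|-c^2/2 .$$
By Jensen's inequality and (5), the mass is at least $e^{-c-c^2/2}>1/2$.

**Step 2: a closed form of degree one.** Let $\chi_j$ be the piecewise linear function equal to one at $j$ and zero at the other integers. For a cell $\sigma$, let $\chi_\sigma$ be the wedge product over $l$ of $\chi_j(t_l)$ for an integer factor $j$, and of $\mathbb I_{(j,j+1)}(t_l)\,\mathrm dt_l$ for an interval factor. Then $\mathrm d\chi_\sigma=\sum\pm\chi_\tau$, summed over the cells $\tau$ having $\sigma$ as a facet. Each cell has at most $2k$ facets.

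We work with $k$-forms in $(t,\xi)$ of the type
$$\Omega=\sum_\sigma\chi_\sigma\wedge\omega_\sigma(\xi),$$
where $\omega_\sigma$ has degree $k-\dim\sigma$. Write $D$ for the exterior derivative in $(t,\xi)$, and define
$$N(\Omega)=\max_\sigma\|\omega_\sigma\|_{\nu_\sigma},\qquad I(\Omega)=\sum_{\dim\tau=k}\omega_\tau .$$

Put $f_l=\min(1,\Theta\max(Y_l,0))$. Let $P_l(t_l,\xi)$ be piecewise linear in $t_l$, equal to $0$ at $-1$, to $f_l(\xi)$ on $[0,J]$, and to $1$ at $J+1$. Then
$$DP_l=\sum_{j=0}^J\chi_j(t_l)\,\mathrm df_l+\mathbb I_{(-1,0)}(t_l)\,f_l\,\mathrm dt_l+\mathbb I_{(J,J+1)}(t_l)(1-f_l)\,\mathrm dt_l.\tag{6}$$
The form $\Omega_0=DP_1\wedge\dots\wedge DP_k$ is of the stated type. It is closed, since the $P_l$ are Lipschitz. Moreover $I(\Omega_0)=\prod_l(f_l+1-f_l)=1$.

**Step 3: the form cannot be small.** Suppose $\Omega_p$ is closed and its coefficients vanish on all cells of dimension below $p$, where $p<k$. For a $p$-cell $\sigma$, the coefficient of $\chi_\sigma$ in $D\Omega_p$ is $\pm\mathrm d\omega_\sigma$. So $\omega_\sigma$ is closed. By (ii), $\omega_\sigma=\mathrm d\beta_\sigma$ with $\|\beta_\sigma\|_{\nu_\sigma}\le\sqrt C\,N(\Omega_p)$. Set
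$$\Omega_{p+1}=\Omega_p-(-1)^pD\sum_{\dim\sigma=p}\chi_\sigma\wedge\beta_\sigma .$$
This form is closed and vanishes on cells of dimension at most $p$. By (i),
$$N(\Omega_{p+1})\le(1+2k\sqrt C)\,N(\Omega_p).$$
Also $I(\Omega_{p+1})=I(\Omega_p)$, because every $(k-1)$-cell enters exactly two $k$-cells, with opposite signs.

The coefficients of $\Omega_k$ are closed $0$-forms, hence constants. There are $(J+2)^k$ of them, and they sum to one. By (iii), each has absolute value at most $\sqrt2N(\Omega_k)$. Thus
$$1\le\sqrt2\,(J+2)^k(1+2k\sqrt C)^k\,N(\Omega_0).\tag{7}$$

**Step 4: where the form is supported.** Let $\omega_\sigma$ be a nonzero coefficient of $\Omega_0$, and let $\theta=\theta(\sigma)$. By (6), $|\omega_\sigma|\le(\Theta K)^k$ almost everywhere. There are two cases.

Suppose no factor of $\sigma$ is $[J,J+1]$. Almost everywhere on $\{\omega_\sigma\ne0\}$, each $l$ has $Y_l>0$, and either $\theta_l=0$ or $Y_l<1/\Theta$. So $\theta\cdot Y\le k$ there, and this set has $\mu_\theta$-measure at most $e^k\kappa(\theta)$.

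Suppose instead that the $l$th factor is $[J,J+1]$. Then $\theta_l=\Theta$, and $Y_l<1/\Theta$ on $\{\omega_\sigma\ne0\}$. Let $\theta'$ be $\theta$ with its $l$th coordinate set to zero. By (1) and Assumption 2(b), $M(\theta)\ge e^{\Theta-K}M(\theta')$. Hence
$$\mu_\theta(Y_l<1/\Theta)\le eM(\theta')/M(\theta)\le e^{1+K-\Theta}.$$

Since $\nu_\sigma\le\mu_\theta$, inequality (7) gives
$$1\le\Pi^2\max\Big\{e^{1+K-\Theta},\ e^k\max_{\mathcal G}\kappa\Big\}.$$
The choice of $\Theta$ excludes the first term. The second assertion follows from (2). ∎

### 3.4 The Estimator

We sample with the proximal sampler of Lee et al. (2021), which Chen et al. (2022) analyzed under a Poincaré inequality. The rejection step with two proposals follows Fan et al. (2023). We include the short proof.

**Lemma 2.** Let $V$ be $L$-Lipschitz with $L\ge1$. Suppose the probability measure $\mu\propto e^V\phi_d$ satisfies the variance bound of Theorem 1. For $\rho\in(0,1/2)$, a draw within total variation distance $\rho$ of $\mu$ can be generated with $(CL\log(1/\rho))^{O(1)}$ evaluations of $V$ in expectation.

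*Proof.* Let $h=1/(mL^2)$, with $m\ge2$ chosen below. One step of the chain sets $y=\xi+\sqrt h\,G$, with $G$ standard Gaussian, and redraws $\xi$ from its conditional law given $y$. That law is proportional to $e^V$ times the $N\big(\frac y{1+h},\frac h{1+h}I\big)$ density.

For bounded $f$, put $\bar f(\xi)=\mathbb Ef(\xi+\sqrt hG)$. Then $\sqrt h\,\nabla\bar f=\mathbb E[f(y)G\mid\xi]$, so Bessel's inequality gives $\operatorname{Var}(f(y)\mid\xi)\ge h|\nabla\bar f|^2$. When $\xi\sim\mu$, it follows that
$$\operatorname{Var}f(y)\ge(1+h/C)\operatorname{Var}_\mu\bar f .$$
The transition operator is $f\mapsto\bar f$ composed with its adjoint. Its norm on centered functions is therefore at most $(1+h/C)^{-1}$.

Start from $\phi_d$. By Gaussian concentration, $\int\phi_d^2/\mu=\mathbb Ee^V\,\mathbb Ee^{-V}\le e^{L^2}$. Thus $N=\lceil(2C/h)(L^2+\log(1/\rho))\rceil$ exact steps reach distance $\rho/2$.

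To implement a step, draw $\xi'$ and $\xi''$ independently from the Gaussian law above, and put $W=V(\xi')-V(\xi'')$. Accept $\xi'$ with probability $\min(1,e^{W-1})$, and repeat on rejection. By symmetry of $W$, the acceptance probability is at least $1/(2e)$.

The uncapped weight $e^{W-1}$ would produce the exact law, with total mass at least $1/e$. Since $\mathbb Ee^{tW}\le e^{t^2/m}$, the cap removes mass at most $\mathbb Ee^{(m/2)(W-1)}\le e^{-m/4}$. Each step thus has error at most $e^{1-m/4}$. Choose $m=O(\log(CL/\rho))$ so that $Ne^{1-m/4}\le\rho/2$. ∎

**Algorithm 1.**

1. For each $\theta\in\mathcal G$, generate independent draws from $\mu_\theta$ by Lemma 2.
2. Use sample means to estimate $\kappa(\theta)$ and the ratios $\mathbb E_\theta e^{\Delta Y_l}$ of $M$ at neighboring grid points.
3. Let $\hat\theta$ maximize the estimate $\hat\kappa$.
4. Multiply the estimated ratios along a monotone grid path from $0$ to $\hat\theta$ to obtain $\hat M$. Return $\hat M\hat\kappa(\hat\theta)$.

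**Theorem 3.** Under Assumption 2, there are an $\varepsilon$-estimator of $\alpha_0$ and an $\varepsilon$-sampler for the event $\{Y\ge0\}$, each using $(k+K+R+1/\varepsilon)^{O(k)}$ evaluations of $Y$ in expectation.

*Proof.* Lemma 2 applies with $L=k\Theta K$. Put $\tau=\varepsilon\kappa_0/(8kJ)$, and take $\lceil20(k+1)|\mathcal G|/\tau^2\rceil$ draws at each grid point. Choose $\rho$ so small that all draws can be coupled to exact draws with probability $19/20$.

For exact draws, the summands for $\kappa$ lie in $[0,1]$. By (5), those for the ratios have relative variance at most $e^{CK^2\Delta^2}-1<1$. By Chebyshev's inequality, with probability $19/20$ every $\kappa(\theta)$ has additive error at most $\tau$ and every ratio has relative error at most $\tau$.

On this event, Theorem 2 gives $\kappa(\hat\theta)\ge\kappa_0-2\tau\ge\kappa_0/2$. So $\hat\kappa(\hat\theta)$ has relative error at most $\varepsilon/4$. The path has at most $kJ$ steps, and $kJ\tau\le\varepsilon/8$. By (2), the output has relative error at most $\varepsilon$.

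To sample, choose $\theta$ uniformly in $\mathcal G$, draw from $\mu_\theta$, and accept with probability $e^{-\theta\cdot Y}\mathbb I\{Y\ge0\}$. With exact draws, the accepted point has the conditional law, and the acceptance probability is at least $\kappa_0/|\mathcal G|$. Accuracy $\rho=\varepsilon\kappa_0/(4|\mathcal G|)$ in Lemma 2 therefore suffices. ∎

## 4 THE NORTA CONTEXT

Let Assumption 1 hold, and let $\ell\ge1$ be given with $\alpha\ge e^{-\ell}$. Each function $T_{li}(z)=\psi_{li}(g_i(H(z)))$ is a concave nondecreasing function of $H(z)$. In Gaussian space the event is the increasing set
$$\mathcal B=\Big\{z:\sum_iT_{li}(z_i)\ge\gamma_l\text{ for all }l\Big\}.$$
Put $R=4+\big\lceil\sqrt{2\ell+2\log(40d/\varepsilon)}\big\rceil$, so that
$$d\,\bar\Phi(R-4)\le\varepsilon\alpha/40.\tag{8}$$

In both theorems below we construct functions $Y_l$ satisfying Assumption 2, such that the set $\hat{\mathcal B}$ of those $z$ with all $Y_l\ge0$ obeys
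$$\mathbb P(Z\in\mathcal B\,\triangle\,\hat{\mathcal B})\le\varepsilon\alpha/4.\tag{9}$$
By (9), the two probabilities differ by at most $\varepsilon\alpha/4$, and the two conditional laws by at most $\varepsilon/4$. Theorem 3 with accuracy $\varepsilon/2$ then completes each proof.

### 4.1 Arbitrary IFR Marginals

**Theorem 4.** Under Assumption 1, given $\ell\ge1$ with $\alpha\ge e^{-\ell}$, there are an $\varepsilon$-estimator of $\alpha$ and an $\varepsilon$-sampler for $\{X\in\mathcal S\}$ with expected cost $(d+k+\ell+1/\varepsilon)^{O(k)}$. The bound is uniform over the marginals, the functions $\psi_{li}$, the thresholds and $\Sigma$.

*Proof.* **Step 1: interpolation.** Let $\delta=1/\lceil20d(R+2)/\varepsilon\rceil$, and use the grid of spacing $\delta$ on $[-R,R]$. There $r\le R+1$, so $\lambda$ varies by a factor less than $2$ on each grid interval.

By (8) and monotonicity, $R\mathbf 1\in\mathcal B$. Thus $c_l=\sum_iT_{li}(R)-\gamma_l\ge0$. For $z\le R$ define
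$$y_{li}(z)=\big(T_{li}(R)-T_{li}(z)\big)/c_l\in[0,\infty],$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. A point $z\le R\mathbf 1$ lies in $\mathcal B$ exactly when $\sum_iy_{li}(z_i)\le1$ for all $l$.

Let $\zeta_{li}$ be the first grid point with $y_{li}\le1$. Define a continuous function $\hat y_{li}$ in three parts.

- On $[R,\infty)$ it is zero.
- On $[\zeta_{li},R]$ it agrees with $y_{li}$ at grid points and is affine in $H(z)$ between them.
- On $(-\infty,\zeta_{li}]$ it is affine in $z$ with slope $-2/\delta$.

The middle part is convex in $H(z)$, and its slopes in $z$ lie in $[-2/\delta,0]$. Since $\lambda$ increases, $-\hat y_{li}\in\mathcal V_R$.

Set $Y_l=1-\sum_i\hat y_{li}(Z_i)$. This function of $\xi$ is $(2d/\delta)$-Lipschitz. By (1),
$$\mathbb P(Y_l\ge1)\ge\mathbb P(Z\ge R\mathbf 1)\ge e^{-dH(R)}.$$
So Assumption 2 holds with $K=2d/\delta+dH(R)$, which is polynomial in $d$, $\ell$ and $1/\varepsilon$. The construction uses polynomially many values of the $T_{li}$.

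**Step 2: comparing the events.** We claim that
$$\mathcal B\cap[-R,R]^d\subset\hat{\mathcal B}-\delta\mathbf 1,\qquad \hat{\mathcal B}\subset\mathcal B-\delta\mathbf 1.\tag{10}$$
Let $z^+$ be obtained by rounding each coordinate of $z$ up to the grid, and replacing coordinates above $R$ by $R$.

If $z\in\mathcal B\cap[-R,R]^d$, then $z^+\in\mathcal B$. Hence $z_i^+\ge\zeta_{li}$, and $\hat y_{li}=y_{li}$ at $z_i^+$. So $z^+\in\hat{\mathcal B}$.

If $z\in\hat{\mathcal B}$, then $z_i>\zeta_{li}-\delta$, because $\hat y_{li}(\zeta_{li}-\delta)\ge2$. Thus $z_i^+\ge\zeta_{li}$ and $y_{li}(z_i^+)=\hat y_{li}(z_i^+)\le\hat y_{li}(z_i)$. So $z^+\in\mathcal B$.

In both cases $z^+\le z+\delta\mathbf 1$, which proves (10).

**Step 3: small shifts.** Let $v=\sum_ia_i$. Then $a_i\cdot v\ge1$ and $|v|\le d$, so replacing $\xi$ by $\xi+\delta v$ raises every $Z_i$ by at least $\delta$. On $\{x:v\cdot x\le(R+1)|v|\}$, the likelihood ratio of this shift is at most $e^{\delta d(R+1)}\le1+\varepsilon/19$. The shifted measure gives the complement probability at most $\bar\Phi(R)$. Hence every increasing set $\mathcal A$ satisfies
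$$\mathbb P(Z+\delta\mathbf 1\in\mathcal A)\le(1+\varepsilon/19)\,\mathbb P(Z\in\mathcal A)+\bar\Phi(R).$$
Apply this to $\mathcal B$ and $\hat{\mathcal B}$, and use (10). We obtain
$$\mathbb P(Z\in\mathcal B\,\triangle\,\hat{\mathcal B})\le\varepsilon\alpha/8+(2d+3)\bar\Phi(R).$$
By (8), this gives (9). ∎

**Example 1.** The manufacturing example of Nagaraj et al. (2016) has normal, Weibull and triangular demands, and the event
$$X_2+2X_3\ge3X_1,\qquad X_2\ge U_2,\qquad X_3\ge U_3 .$$
In their negative-correlation scenario, $X_1$ is negatively correlated with $X_2$ and $X_3$, which are positively correlated with each other. Replacing $X_1$ by $-X_1$ gives Assumption 1 with $k=1$. Theorem 4 therefore covers this event and its analogues with any number of products. Their positive-correlation scenario does not satisfy Assumption 1.

### 4.2 Polylogarithmic Dependence on the Dimension

The dimension enters Theorem 4 only through $K$, $R$ and the cost of an evaluation. For regular marginals, nonnegative correlations allow a much smaller $K$.

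**Assumption 3.** Each $T_{li}$ is finite and Lipschitz on $[-R,R]$. Numbers $m_{li}\ge0$ and $b\ge1$ are given such that, almost everywhere,
$$T_{li}'\le b\,m_{li}\ \text{ on }[-R,R],\qquad T_{li}'\ge m_{li}\ \text{ on }[0,R].$$

For linear constraints, $b$ depends only on the marginal transforms $T=g\circ H$ and on $R$. Normal marginals have $b=1$. For a nonnegative IFR marginal, concavity of $g$ gives $T'\le T\lambda/H=O(R^3)\,T(0)$ on $[-R,R]$. Weibull and gamma laws of fixed shape at least one also satisfy $T'\ge R^{-O(1)}T(0)$ on $[0,R]$. For these laws $b=R^{O(1)}$, which is polynomial in $\ell+\log(d/\varepsilon)$.

**Theorem 5.** Under Assumptions 1 and 3, given $\ell\ge1$ with $\alpha\ge e^{-\ell}$, there are an $\varepsilon$-estimator and an $\varepsilon$-sampler using
$$(\log d+b+k+\ell+1/\varepsilon)^{O(k)}$$
evaluations in expectation.

*Proof.* Let $V_{li}$ equal $T_{li}$ on $[-R,R]$. Extend it as a constant to the right, and with slope $b\,m_{li}$ to the left. Then $V_{li}\in\mathcal V_R$.

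A constraint with all $m_{li}=0$ holds throughout $[-R,R]^d$, by (8), and can be dropped. For the others put
$$s_l=\Big|\sum_im_{li}a_i\Big|>0,\qquad Y_l=\frac1{s_l}\Big(\sum_iV_{li}(Z_i)-\gamma_l\Big).$$
The two events agree on $[-R,R]^d$, so (8) gives (9) and $\mathbb P(Y_l\ge0)\ge0.95\alpha$. Since $\Sigma_{ij}\ge0$,
$$|\nabla Y_l|^2=s_l^{-2}\sum_{i,j}\Sigma_{ij}V_{li}'V_{lj}'\le b^2 .$$

It remains to check Assumption 2(b). Fix $l$, and put $v=\sum_im_{li}a_i/s_l$ and $v_i=a_i\cdot v\in[0,1]$. The variable
$$W=s_l^{-1}\sum_im_{li}v_i\,\mathbb I\{Z_i\ge0\}$$
is increasing in $Z$, lies in $[0,1]$, and has mean $1/2$. So $\mathbb P(W\ge1/4)\ge1/3$. By (1) and (8), the set
$$\mathcal A=\{\xi:\ Y_l\ge0,\ W\ge1/4,\ \max_iZ_i\le R-4\}$$
has probability at least $\alpha/4$. On $\mathcal A$ we have $Y_l(\xi+4v)\ge Y_l(\xi)+4W\ge1$. The likelihood ratio of the shift by $4v$ has second moment $e^{16}$, so the Cauchy–Schwarz inequality gives
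$$\mathbb P(Y_l\ge1)\ge\mathbb P(\mathcal A+4v)\ge e^{-16}\,\mathbb P(\mathcal A)^2\ge e^{-2\ell-19}.$$
Thus Assumption 2 holds with $K=b+2\ell+19$. ∎

For fixed $k$ and the marginals just listed, the total work is that of polylogarithmically many crude Monte Carlo replications, in both $d$ and $1/\alpha$.

## 5 THE LIMITS OF EFFICIENT ESTIMATION

Fix a distribution function $F$. The problem $\mathrm{TAIL}(F)$ asks for
$$\alpha=\mathbb P\Big(\sum_i\min(X_i,v_i)\ge\gamma,\ \ X_i\ge u_i\text{ for all }i\Big),$$
where the correlations are nonnegative and $\mathbb P(X_i>x)=(1-F(x))^{c_i}$. The input consists of $\Sigma$, the exponents $c_i>0$, the floors $u_i\ge-\infty$, the caps $v_i$, the threshold $\gamma$, and a number $\ell\ge1$ with $\alpha\ge e^{-\ell}$.

**Theorem 6.** If $F$ is IFR, then $\mathrm{TAIL}(F)$ has an $\varepsilon$-estimator with cost polynomial in $d$, $\ell$ and $1/\varepsilon$. If $F$ is not IFR, then for every fixed $j$ it is NP-hard to approximate $\mathrm{TAIL}(F)$ within a factor $\exp(d^j)$, even with $\ell$ polynomial in $d$. The reduction uses finitely many real constants that depend only on $F$.

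The first assertion is Theorem 4 with $k=1$. The two remaining restrictions in Theorem 4 are also needed.

**Theorem 7.** Let all marginals be standard exponential. The following hold with $\log(1/\alpha)$ polynomial in $d$.

(a) If negative correlations are allowed, it is NP-hard to approximate $\mathbb P(\sum_iX_i\ge\gamma)$ within a factor $\exp(d^j)$, for every fixed $j$.

(b) If all correlations are $0$ or $1/2$ and the number of constraints is unrestricted, it is NP-hard to approximate the probability of a system of constraints $X_i+X_{i'}\ge2$ within a factor $e^{cd}$, for some $c>0$.

**Remark 1.** Theorem 6 classifies proportional-hazards families with floors and caps. It does not settle the problem for one fixed non-IFR marginal, or for uncapped heavy-tailed sums with nonnegative correlations.

## References

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy (1998). Proof verification and the hardness of approximation problems. *J. ACM* 45.

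Bott, R., L. W. Tu (1982). *Differential Forms in Algebraic Topology*. Springer.

Carlson, C., E. Davies, A. Kolla, W. Perkins (2022). Computational thresholds for the fixed-magnetization Ising model. *Proc. STOC*.

Chen, Y., S. Chewi, A. Salim, A. Wibisono (2022). Improved analysis for a proximal algorithm for sampling. *Proc. COLT*.

Cousins, B., S. Vempala (2018). Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.* 47.

Deo, A., K. Murthy (2021). Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers. arXiv:2102.07060.

Dyer, M., A. Frieze, R. Kannan (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM* 38.

Fan, J., B. Yuan, Y. Chen (2023). Improved dimension dependence of a proximal algorithm for sampling. *Proc. COLT*.

Garey, M. R., D. S. Johnson (1979). *Computers and Intractability*. Freeman.

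Helffer, B., J. Sjöstrand (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74.

Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Lee, Y. T., R. Shen, K. Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *Proc. COLT*.

Li, J., T. Shi (2014). A fully polynomial-time approximation scheme for approximating a sum of random variables. *Oper. Res. Lett.* 42.

Li, M., H. Reimann, T. Schorlepp, G. Stadler (2026). Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434.

Motzkin, T. S., E. G. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17.

Nagaraj, K., J. Xu, R. Pasupathy, S. Ghosh (2016). Efficient estimation in the tails of Gaussian copulas. arXiv:1607.01375.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* 10.

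Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

Wang, Q., A. Katsevich, S. Tong (2026). Geometry-informed importance sampling for rare events. arXiv:2610.27442.

Witten, E. (1982). Supersymmetry and Morse theory. *J. Differential Geom.* 17.

## Appendix

We use two elementary estimates. First, with $z_+=\max(z,0)$,
$$z_+\le\sqrt{2H(z)}\le z_++2.\tag{11}$$
This follows from $\phi(z+1)\le\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, where $\phi=\Phi'$, and from monotonicity of $H$.

Second, suppose the eigenvalues of $\Sigma$ lie in $[1/2,2]$. Let $\mathcal B$ be a nonempty closed increasing set, and put $\varrho^2=\min_{z\in\mathcal B}z^T\Sigma^{-1}z$. Then
$$\log\mathbb P(Z\in\mathcal B)=-\varrho^2/2+O(\varrho\sqrt d+d).\tag{12}$$
The upper bound is $\mathbb P(|\xi|\ge\varrho)\le\exp(-(\varrho-\sqrt d)_+^2/2)$. For the lower bound, integrate the density over a unit cube whose lowest corner is a minimizer.

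**Proof of Theorem 6.** Suppose $F$ is not IFR. We construct variables that prefer one of two levels, and use the constraint to fix how many take the upper level. Fixing this number is also the source of hardness for ferromagnets in Carlson et al. (2022).

*Step 1: two preferred levels.* The function $g$ associated with $F$ is nondecreasing, right-continuous and not concave. So there are $0<a<y^*<a'$ such that $g(y^*)$ lies strictly below the chord of $g$ over $[a,a']$. For small $c>0$, the upper semicontinuous function
$$f(y)=g(y)-\operatorname{chord}(y)+c(y-a)(a'-y)$$
is negative at $y^*$ and zero at $a$ and $a'$.

Let $y_0<y^*<y_1$ be the nearest points on either side at which $f\ge0$. On $(y_0,y_1)$, the function $f$ is negative and so lies below its own chord. Hence $g$ lies below its chord over $[y_0,y_1]$ by at least $c(y-y_0)(y_1-y)$. In particular, $g(y_1)>g(y_0)$.

Put $x_0=\sqrt{y_0}$, $x_1=\sqrt{y_1}$ and
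$$\psi(x)=\frac{g(\min(x^2,y_1))-g(y_0)}{g(y_1)-g(y_0)} .$$
For some $c'>0$ and all $x\ge x_0$, it follows that
$$x^2\ge y_0+(y_1-y_0)\psi(x)+c'\operatorname{dist}(x,\{x_0,x_1\})^2.\tag{13}$$

*Step 2: the instance.* Deciding whether a regular graph has a clique of size $m$ is NP-complete. This follows from independent set in cubic graphs (Garey and Johnson 1979) by taking complements. Let $A$ be the adjacency matrix of such a graph on $d$ vertices. Set $t=d^{-6}$ and $\Sigma=I+tA$, and let $L$ be a large power of $d$.

Give $X_i$ the exponent $L^2/2$, no floor, and the cap $g(y_1)$. Then $X_i=g(x_i^2)$, where $x_i=\sqrt{2H(Z_i)}/L$.

Since $F$ is nondegenerate, some $u$ satisfies $0<F(u-)<1$. For each $i$, add a second variable driven by the same $Z_i$, with floor and cap both equal to $u$. Choose its exponent so that the floor is met with probability $e^{-L^2y_0/2}$. This floor is almost surely equivalent to $x_i\ge x_0$.

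With the appropriate $\gamma$, the event is
$$x\in\mathcal A:=\Big\{x\ge x_0\mathbf 1:\sum_i\psi(x_i)\ge m\Big\}.$$
By (11), for $Lx_0>2$ the corresponding set of $z$ lies between $L\mathcal A$ and $L\mathcal A-2\cdot\mathbf 1$. Let $Q=\min_{\mathcal A}x^T\Sigma^{-1}x$, which is $O(d)$. Then (12) gives
$$\log\alpha=-L^2Q/2+O(Ld).\tag{14}$$

*Step 3: the minimum.* Put $N=dy_0+m(y_1-y_0)$. Every $\chi\in\{x_0,x_1\}^d$ with exactly $m$ upper coordinates lies in $\mathcal A$ and has $|\chi|^2=N$. The eigenvalues of $\Sigma$ lie within $td$ of one, so a minimizer $x$ satisfies $|x|^2\le N+O(td^2)$.

By (13), $|x|^2\ge N$, and $x$ is within $O(d\sqrt t)=O(d^{-2})$ of some $\chi\in\{x_0,x_1\}^d$. Then $|\chi|^2=N+o(1)$, so for large $d$ this $\chi$ has exactly $m$ upper coordinates. Using $\Sigma^{-1}=I-tA+O(t^2d^2)$, we obtain
$$Q=N-t\max_\chi\chi^TA\chi+o(t),$$
where the maximum is over all such $\chi$.

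The graph is regular, so $\chi^TA\chi$ equals a known constant plus $2(x_1-x_0)^2$ times the number of edges among the upper coordinates. By (14), instances with and without an $m$-clique differ in $\log\alpha$ by at least a constant times $L^2t$, up to an error $O(Ld)$. For $L$ a sufficiently large power of $d$, this gap exceeds any given polynomial. The instance has $2d$ variables, and $\log(1/\alpha)=O(L^2d)$. ∎

**Proof of Theorem 7.** (a) Let a graph on $d\ge2$ vertices have clique number $\omega$. Let $A$ and $\bar A$ be the adjacency matrices of the graph and of its complement. Put
$$\Sigma=I+d^{-3}\big(A-(d-1)\bar A\big).$$
The theorem of Motzkin and Straus (1965) states that $(\sum_iy_i)^2\le\omega\,y^T(I+\bar A)y$ for $y\ge0$. Hence
$$y^T\big(I+A-(d-1)\bar A\big)y=\Big(\sum_iy_i\Big)^2-d\,y^T\bar Ay\le\omega|y|^2,$$
with equality at the indicator of a maximum clique. So the maximum of $y^T\Sigma y$ over nonnegative unit vectors is $1+d^{-3}(\omega-1)$.

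By (11), the event $\sum_iX_i\ge L^2/2$ lies between $\{|Z_+|\ge L\}$ and $\{|Z_+|\ge L-2\sqrt d\}$. The first set is the union of the half-spaces $y\cdot Z\ge L$ over nonnegative unit vectors $y$, and similarly for the second. By (12),
$$\log\alpha=-\frac{L^2}{2\big(1+d^{-3}(\omega-1)\big)}+O(Ld).$$
For $L$ a large power of $d$, an approximation within the stated factor determines $\omega$.

(b) We use the PCP theorem (Arora et al. 1998) with the standard reduction from 3SAT to vertex cover. For some $\varepsilon_0>0$, it is NP-hard to distinguish graphs on $3m$ vertices with vertex cover number $\tau\le2m$ from those with $\tau\ge(2+\varepsilon_0)m$.

Give each vertex a block of $N$ variables with correlations $1/2$, and make the blocks independent. For each edge, impose $X_i+X_{i'}\ge2$ on all pairs drawn from its two blocks. Let $p_x$ be the probability that all variables of one block are at least $x$.

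The event holds if all blocks of a minimum cover have minimum at least $2$. Conversely, on the event, the blocks with minimum at least $1$ form a cover. Thus
$$p_2^\tau\le\alpha\le2^{3m}p_1^\tau .$$

Within a block write $Z_i=(G_0+G_i)/\sqrt2$, with independent standard normal $G_0,\dots,G_N$. By symmetry, $\mathbb P(\min_iZ_i\ge0)=1/(N+1)$. By Hölder's inequality, shifting $G_0$ by a fixed amount changes this probability by a factor $N^{o(1)}$. So both $p_1$ and $p_2$ are $N^{-1+o(1)}$.

For a large fixed $N$, the values of $\log\alpha$ in the two cases therefore differ by at least $m=d/(3N)$. ∎
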